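# ON THE LIMITS OF ROBINSON'S THEOREM IN LINEAR METRIC SPACES

Claude

*Autonomous unpublished manuscript*

We examine how far Robinson's regularity theorem for convex multifunctions extends beyond normed spaces. On every complete linear metric space which has a separating dual and is not locally bounded, in particular on every non-normable Fréchet space, we construct a closed convex multifunction onto the line which is open everywhere and metrically regular nowhere, whatever the gauge and the compatible invariant metric. For locally bounded spaces and normed targets we find the best gauge. For lower semicontinuous multifunctions from a hilbertisable Fréchet space into Banach spaces, the exact limit is quasinormability.

## 0. Introduction

Robinson [15] proved that a closed convex multifunction between Banach spaces is metrically regular around every point at which it is open. Ursescu [17] obtained the accompanying open mapping theorem on Fréchet spaces. We refer to [6] for the later theory. Jourani [8] derived regularity with a general gauge δ from strict (G, δ)-differentiability in linear metric spaces. As an application he stated that Robinson's theorem holds, with δ(t) = t, on every complete linear metric space [8, Corollary 1.9].

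Later estimates in Fréchet spaces use stronger hypotheses or give weaker conclusions. Following Ekeland [3], Ngai and Théra [13] obtained regularity with respect to one seminorm. Ivanov and Zlateva [7] obtained it for an invariant metric, assuming a surjectivity condition along bounded sets which is uniform near the reference point. Hiltunen [5] exhibited limitations of some metric inverse function theorems for smooth maps. We know of no earlier work which identifies the spaces where convexity and openness alone give regularity.

The proof of [8, Corollary 1.9] identifies the dilate $tB_X$ of the unit ball with the ball of radius $t$, which is not legitimate for a general metric. One might hope to repair it by changing the metric or the gauge. Theorem 1.2 shows that no such repair is possible on any non-normable Fréchet space, nor on a large class of spaces without local convexity. Theorem 1.6 determines, for every complete linear metric space, the gauges valid for all convex multifunctions into normed spaces. Theorems 1.9 and 1.11 treat lower semicontinuous multifunctions from Fréchet spaces into Banach spaces.

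All spaces are real. A linear metric space is a topological vector space with a compatible translation-invariant metric $d$. It is *locally bounded* if some neighbourhood of 0 is absorbed by every other one. A *gauge* is an increasing homeomorphism δ of $\mathbb R_+$. We put $d(v,\emptyset)=\infty$ and $\delta^{-1}(\infty)=\infty$. A multifunction $F:X\rightrightarrows Y$ is called closed, or convex, when its graph $\operatorname{Gr}F$ is so. A normed target $Y$ always carries the metric of its norm, and $B_Y$ is its closed unit ball.

**Definition 0.1.** $F$ is *open at* $(x_0,y_0)\in\operatorname{Gr}F$ if $F(x_0+U)$ is a neighbourhood of $y_0$ for every neighbourhood $U$ of 0. It is *δ-regular around* $(x_0,y_0)$ if there is $K>0$ such that
$$d(x,F^{-1}(y))\le K\delta^{-1}\big(d(y,F(x))\big)$$
for all $(x,y)$ near $(x_0,y_0)$. It is *δ-subregular at* $(x_0,y_0)$ if this holds for $y=y_0$ and all $x$ near $x_0$.

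**Remark.** This openness implies the one assumed in [8, Corollary 1.9]. A convex $F:X\rightrightarrows\mathbb R$ with $F(X)=\mathbb R$ is open at every $(x_0,t_0)\in\operatorname{Gr}F$: join this point by segments to points of the graph at heights $t_0\pm1$.

## 1. The main results

**Definition 1.1.** $F:X\rightrightarrows\mathbb R$ is *singular at* $(x_0,t_0)\in\operatorname{Gr}F$ if for every neighbourhood $U$ of 0 there are a neighbourhood $V$ of 0 and points $w_j\in x_0+U$ such that
$$d(t_0,F(w_j))\to0\qquad\text{and}\qquad t_0\notin F(w_j+V)\ \text{ for all } j.$$

**Remark.** Singularity depends only on the topology of $X$. It excludes δ-subregularity, and hence δ-regularity, for every gauge δ and every compatible invariant metric.

We consider three alternative assumptions on $X$.

- $H_1$: The continuous linear functionals separate the points of $X$.
- $H_2$: Some neighbourhood of 0 is bounded for a weaker Hausdorff vector topology.
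- $H_3$: Every neighbourhood of 0 contains a line through 0.

**Examples.** Fréchet spaces satisfy $H_1$, as do spaces of sequences or of analytic functions with continuous point evaluations. A locally pseudoconvex space satisfies $H_2$ if finitely many of its defining $p$-seminorms separate points, and $H_3$ otherwise. An Orlicz space $L^\varphi[0,1]$ with unbounded φ satisfies $H_2$, the weaker topology being convergence in measure. The space $L^0[0,1]$ satisfies $H_3$.

**Theorem 1.2.** *Let $X$ be a complete linear metric space which is not locally bounded and satisfies $H_1$, $H_2$ or $H_3$. Then there is a closed convex $F:X\rightrightarrows\mathbb R$ with $F(X)=\mathbb R$ which is singular at every point of its graph.*

We say that $X$ has property (S) if it carries such an $F$. The proof needs three lemmas. The first turns the familiar failure of global error bounds in finite dimensions (see [11]) into a local failure.

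**Lemma 1.3.** *The space $\mathbb R^{\mathbb N}$ has (S). If a closed subspace of $X$, or the image of $X$ under a continuous open linear map, has (S), then so has $X$.*

Proof: Write the points of $\mathbb R^{\mathbb N}$ as sequences of pairs $x=((a_n,b_n))_n$, and set
$$F(x)=\{t:\ b_n\ge st-s^2-a_n/s\ \text{ for all } s\ge1 \text{ and all } n\}.$$
The graph is an intersection of closed half-spaces, and $t\in F(x)$ if $a_n=0$ and $b_n=t^2/4$ for all $n$.

Given $(x_0,t_0)\in\operatorname{Gr}F$ and $U$, choose $n$ such that $U$ contains the $n$th coordinate plane. For a large integer $j$ put
$$t=t_0-1/j,\qquad a=j^2(2j-t)\ge0,\qquad b=jt-j^2-a/j.$$
Let $w_j$ be $x_0$ with its $n$th pair replaced by $(a,b)$. The concave function $s\mapsto st-s^2-a/s$ attains its maximum $b$ at $s=j$. The other pairs satisfy their constraints because $t<t_0$. Thus $t\in F(w_j)$. If $t_0\in F(x')$, the constraint with $s=j$ gives
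$$(b_n'-b)+(a_n'-a)/j\ge1.$$
So we may take $V=\{x:|a_n|+|b_n|<1\}$.

A multifunction on a closed subspace is extended to $X$ by empty values. If $Q$ is a continuous open linear surjection, we use $F\circ Q$: apply Definition 1.1 to $Q(U)$, lift the points obtained to $x_0+U$, and replace $V$ by $Q^{-1}(V)$. ∎

We may replace $d$ by an equivalent invariant metric $|x-y|$ such that $|tx|\le|x|$ for $|t|\le1$ (see [16]). The next lemma is a form of the selection theorem of Kalton and Shapiro [9]. We include a proof, based on their method.

**Lemma 1.4.** *Let $X$ be complete. Suppose that $\inf|z_k|>0$ and that $z_k\to0$ for a weaker Hausdorff vector topology. Then there are an infinite set $I$ and $\gamma>0$ such that, for finite sums,*
$$\Big|\sum_{k\in I}a_kz_k\Big|<\gamma\quad\Longrightarrow\quad\max|a_k|<1 .$$

Proof: Let μ be the supremum of all weaker vector topologies for which $z_k\to0$. It is Hausdorff, and $z_k\to0$ for μ. Put
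$$|x|_*=\sup_V\ \inf_{v\in V}|x+v|,$$
where $V$ runs over the balanced μ-neighbourhoods of 0. This function is subadditive and satisfies $|tx|_*\le|x|_*\le|x|$ for $|t|\le 1$. The set $\{|x|_*<r\}$ lies in the μ-closure of $\{|x|<r\}$. Hence $|\cdot|_*$ defines a vector topology between μ and the topology of $X$.

If $|z_k|_*\to0$, this topology is μ. The μ-closure of each ball about 0 is then a μ-neighbourhood of 0. As $X$ is complete, the usual iteration in the open mapping theorem shows that the identity $X\to(X,\mu)$ is open. This contradicts $\inf|z_k|>0$. Passing to a subsequence, we may therefore assume that $|z_k|_*\ge4\gamma>0$.

For each compact $C\subset X$, a finite $\gamma/4$-net of $C$ yields a μ-neighbourhood $V$ of 0 such that
$$|u+v|\ge|u|_*-\gamma\qquad(u\in C,\ v\in V).\tag{1.4.1}$$
Choose inductively $k_1<k_2<\cdots$ and balanced μ-neighbourhoods $V_m,V_m'$ as follows. The set $V_m$ satisfies (1.4.1) for $C=\sum_{l\le m}[-1,1]z_{k_l}$, and
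$$V_m'+V_m'\subset V_m,\qquad z_{k_{m+1}}\in V_m',\qquad V_{m+1}\subset V_m'.$$
Then every finite sum $\sum_{l>m}a_lz_{k_l}$ with $|a_l|\le1$ lies in $V_m$.

Let $x=\sum a_lz_{k_l}$ with $\max|a_l|=|a_m|=1$. By (1.4.1), every partial sum $u$ of $x$ satisfies $|u|_*\le|x|+\gamma$. Hence $4\gamma\le|z_{k_m}|_*\le2|x|+2\gamma$, that is, $|x|\ge\gamma$. The case $\max|a_l|>1$ follows by scaling down. ∎

Each small ball of a space which is not locally bounded contains an unbounded sequence. If Lemma 1.4 were applied to these sequences separately, we would have no control of cancellation between them. We therefore merge them into a single sequence, which reproduces each of them at a different scale.

**Lemma 1.5.** *Suppose that $X$ is not locally bounded and let $\varepsilon_1>0$. There are numbers $\varepsilon_n\downarrow0$ and $c_n>0$, vectors $x_k$, and scalars $1=t_{1k}\ge t_{2k}\ge\dots\ge t_{kk}>0$ such that*
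$$|t_{nk}x_k|\ge c_n/2,\qquad|k^3t_{nk}x_k|\le2\varepsilon_n\qquad(n\le k).$$

Proof: Suppose that $\varepsilon_n$ is chosen. The ball of radius $\varepsilon_n$ is unbounded. So there is $c_n\in(0,\varepsilon_n]$ such that for every $L>0$ some $u$ satisfies $|u|\ge c_n$ and $|Lu|\le\varepsilon_n$. Put $\varepsilon_{n+1}=c_n/8$. Then $\sum_{m>n}\varepsilon_m\le c_n/7$.

Fix $k$. We choose $t_1=1,u_1,t_2,u_2,\dots,t_k,u_k$ in this order. Take $t_n\in(0,t_{n-1}]$ so small that
$$|k^3t_n(u_1+\dots+u_{n-1})|\le c_n/4 .$$
Using $L=k^3/t_n$, take $u_n$ with $|t_nu_n|\ge c_n$ and $|k^3u_n|\le\varepsilon_n$. Set $x_k=u_1+\dots+u_k$ and $t_{nk}=t_n$. Then
$$|t_nx_k|\ge c_n-\frac{c_n}4-\frac{c_n}7\ge\frac{c_n}2,\qquad|k^3t_nx_k|\le\frac{c_n}4+\varepsilon_n+\frac{c_n}7\le2\varepsilon_n .\qquad∎$$

Proof of Theorem 1.2: *Assume $H_2$*, with weaker topology τ. Apply Lemma 1.5 with $\varepsilon_1$ so small that $\{|x|\le2\varepsilon_1\}$ is τ-bounded. For each fixed $n$, the sequence $(t_{nk}x_k)_{k\ge n}$ is τ-null and stays away from 0 in $X$. Successive applications of Lemma 1.4 to these sequences give constants $\gamma_n$ and infinite sets $I_1\supset I_2\supset\cdots$ with $I_n\subset[n,\infty)$. Choose $I=\{k_1<k_2<\cdots\}$ with $k_n\in I_n$, and let $E$ be the closed span of $\{x_k:k\in I\}$.

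By the estimate for $n=1$, these vectors are linearly independent, and their coefficient functionals extend to continuous functionals $f_k$ on $E$. Therefore
$$V_n=\Big\{x\in E:\ \Big|x-\sum_{m<n}f_{k_m}(x)x_{k_m}\Big|<\gamma_n\Big\}$$
is an open neighbourhood of 0 in $E$. The estimate for $I_n$ gives $|f_k|\le t_{nk}$ on $V_n$ for all $k\in I$ with $k\ge k_n$, first for finite sums and then by density.

Choose integers $n(k)$, $k\in I$, such that $k\ge k_{n(k)}$ and every positive integer occurs infinitely often. Put $z_k=t_{n(k)k}x_k$ and $g_k=f_k/t_{n(k)k}$. The system $(z_k,g_k)_{k\in I}$ is biorthogonal, and
$$|k^3z_k|\le2\varepsilon_{n(k)},\qquad|g_k|\le1\ \text{ on }V_{n(k)}.\tag{1.2.1}$$
Define a closed convex multifunction on $E$ by
$$F(x)=\{t:\ g_k(x)+kt\le k^2\ \text{ for all }k\in I\}.$$
It is onto, since $t\in F(x)$ for $x=-\sum_{k\in I,\,k<t}kt\,z_k$.

Let $(x_0,t_0)\in\operatorname{Gr}F$ and $U$ be given. Fix $n$ such that $U$ contains the closed ball of radius $2\varepsilon_n$. For the indices $k$ with $n(k)=n$ put
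$$a_k=k^2-kt_0+2-g_k(x_0),\qquad w_k=x_0+a_kz_k .$$
Since $V_n$ absorbs $x_0$, the numbers $g_k(x_0)$ are bounded along these indices. For large $k$ we thus have $|a_k|\le k^3$, and $w_k\in x_0+U$ by (1.2.1).

Now $g_k(w_k)+kt_0=k^2+2$, while $g_l(w_k)=g_l(x_0)$ for $l\ne k$. Hence $t_0-2/k\in F(w_k)$. For $v\in V_n$ we have $g_k(w_k+v)+kt_0\ge k^2+1$, so $t_0\notin F(w_k+V_n)$. Thus $E$ has (S), and so has $X$ by Lemma 1.3.

*Assume $H_1$.* If some neighbourhood of 0 is weakly bounded, then $H_2$ holds. Otherwise we follow Eidelheit's argument [2]. Choose inductively balls $W_n\subset\{|x|\le2^{-n}\}$ about 0 and continuous functionals $e_n$ such that $e_1,\dots,e_{n-1}$ are bounded on $W_n$ and $e_n$ is not. These functionals are linearly independent.

Fix $n$ and $a\in\mathbb R$, and take $v_1,\dots,v_n$ biorthogonal to $e_1,\dots,e_n$. Scaling down a point of $W_n$ at which $|e_n|$ is large, we find $u\in W_n$ with $e_n(u)=a$ and with $e_1(u),\dots,e_{n-1}(u)$ as small as we wish. We can thus arrange that $x=u-\sum_{l<n}e_l(u)v_l$ satisfies
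$$|x|\le2^{1-n},\qquad e_n(x)=a,\qquad e_l(x)=0\quad(l<n).$$
Given $\xi\in\mathbb R^{\mathbb N}$, choose such vectors $x^1,x^2,\dots$ successively so that $e_n(x^1+\dots+x^n)=\xi_n$. Their series converges, and $Q=(e_n)_n$ maps its sum to ξ. So $Q:X\to\mathbb R^{\mathbb N}$ is onto, hence open, and Lemma 1.3 applies.

*Assume $H_3$.* Bessaga, Pełczyński and Rolewicz [1] proved that a complete linear metric space with this property has a closed subspace isomorphic to $\mathbb R^{\mathbb N}$. Lemma 1.3 applies again. ∎

**Remarks.** (1) Singular points occur in natural examples. On $C^\infty(\mathbb R)$, the closed convex multifunction $F(u)=\{t:t\ge\sup|u|\}$ is open and singular at $(0,1)$. Take $w_j(s)=(1+1/j)\chi(s)\sin(j^2s)$, where $0\le\chi\le1$ is smooth, is supported far from 0, and equals 1 on an interval $J$. If $\sup|u|\le1$ and $j$ is large, then $\sup_J|w_j'-u'|\ge2j/\pi$.

(2) We do not know whether the assumption "$H_1$, $H_2$ or $H_3$" can be omitted. If one gauge is to serve for all multifunctions, no such assumption is needed, as we now show.

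**Theorem 1.6.** *Let $(X,d)$ be a complete linear metric space and δ a gauge. The following are equivalent.*

(i) *Every convex multifunction from $X$ into a normed space is δ-regular around each point at which it is open.*

(ii) *The same holds for closed convex multifunctions from $X$ into $\mathbb R$.*

(iii) *There are $C>0$ and a neighbourhood $U$ of 0 such that $d(tu,0)\le C\delta^{-1}(t)$ for all $u\in U$ and $t\in[0,1]$.*

Proof: Clearly (i) implies (ii). Assume (ii). For $v\ne0$, apply it at the origin to the multifunction with graph $\{(tv,t):t\in\mathbb R\}$. This gives $d(tv,0)=O(\delta^{-1}(t))$ as $t\downarrow0$. So the closed sets
$$D_n=\{v:\ d(tv,0)\le n\delta^{-1}(t)\ \text{ for all } t\in[0,1]\}$$
cover $X$. By Baire's theorem some $D_n$ has an interior point, and (iii) holds with $U=D_n-D_n$ and $C=2n$.

The passage from (iii) to (i) is Robinson's argument. Let $F$ be convex and open at $(0,0)$. Choose a neighbourhood $W$ of 0 with $W-W\subset U$, a number $r>0$ with $2rB_Y\subset F(W)$, and an integer $N\ge1/r$.

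Let $x\in W$, $\|y\|\le r$, $y'\in F(x)$ and $s=\|y-y'\|>0$. There is $w\in W$ with $y+r(y-y')/s\in F(w)$. For $t=s/(s+r)$, convexity gives $y\in F(x+t(w-x))$. Since $t/N\le s$,
$$d(x,F^{-1}(y))\le N\,d\big(\tfrac tN(w-x),0\big)\le NC\delta^{-1}(s).$$
It remains to take the infimum over $y'$. ∎

**Corollary 1.7.** *Let $(X,d)$ be a complete linear metric space.*

(a) *Some gauge satisfies Theorem 1.6(i) if and only if $X$ is locally bounded. If $U_0$ is a bounded neighbourhood of 0 and*
$$\theta(t)=\sup\{d(su,0):u\in U_0,\ 0\le s\le t\},$$
*then these gauges are exactly those with $\theta(t)=O(\delta^{-1}(t))$ as $t\downarrow0$.*

(b) *The gauge $\delta(t)=t$ is among them if and only if $d(\cdot,0)$ lies between two positive multiples of a norm on some neighbourhood of 0.*

Proof: (a) Condition (iii) makes $U$ bounded. If $U_0\subset NU$ with $N$ an integer, it also gives $\theta\le NC\delta^{-1}$ on $[0,1]$. Conversely, when $U_0$ is bounded, θ is nondecreasing, tends to 0 at 0, and is finite by subadditivity. So gauges with $\theta=O(\delta^{-1})$ exist, and each satisfies (iii) with $U=U_0$.

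(b) The stated condition clearly gives (iii). Conversely, assume (iii) with $\delta(t)=t$ and put $\|x\|=\sup_{t>0}d(tx,0)/t$. By subadditivity the supremum may be restricted to $t\le1$. Hence $\|\cdot\|$ is a norm, bounded by $C$ on $U$, and $d(x,0)\le\|x\|$. Let $U$ contain the closed ball of radius η, and let $0<d(x,0)\le\eta$. Then $nx\in U$ for $n=\lfloor\eta/d(x,0)\rfloor$, so $\|x\|\le2C\,d(x,0)/\eta$. ∎

For instance, on $\ell_p$ and $L^p[0,1]$ with $0<p<1$ and $d(x,0)=\|x\|_p^p$, the best gauge is $\delta(t)=t^{1/p}$. Combining Theorem 1.2 with Corollary 1.7 gives the following dichotomy.

**Corollary 1.8.** *For a complete linear metric space $X$ satisfying $H_1$, $H_2$ or $H_3$, the following are equivalent.*

(i) *$X$ is locally bounded.*

(ii) *There is a gauge δ such that every convex multifunction from $X$ into a normed space is δ-regular around each point at which it is open.*

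(iii) *Every closed convex multifunction from $X$ onto $\mathbb R$ is δ-subregular at some point of its graph for some gauge δ.*

*For a Fréchet space these conditions hold exactly when it is normable.*

We next assume also that $F^{-1}$ is open at $(y_0,x_0)$, which is lower semicontinuity of $F$ at that point of the graph. This is automatic for $F(x)=Tx+D$ with $T$ continuous and linear.

A Fréchet space is *quasinormable*, in the sense of Grothendieck [4], if every neighbourhood $U$ of 0 admits a neighbourhood $V$ of 0 with the following property: for each $\varepsilon>0$ there is a bounded set $B$ with $V\subset B+\varepsilon U$. Examples are $C^\infty(\mathbb R)$, all Fréchet–Schwartz spaces, and countable products of Banach spaces. Below, $(p_k)$ is an increasing sequence of seminorms whose closed unit balls $U_k$ form a base at 0. The next proof uses the iteration of [8] along a bounded set, in the spirit of [7].

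**Theorem 1.9.** *Every quasinormable Fréchet space $X$ has a compatible invariant metric with the following property. If $Y$ is a Banach space, $F:X\rightrightarrows Y$ is closed, convex and open at $(x_0,y_0)$, and $F^{-1}$ is open at $(y_0,x_0)$, then $F$ is δ-regular around $(x_0,y_0)$ with $\delta(t)=t$.*

Proof: Choose neighbourhoods $V_n$ and bounded sets $B_{nm}$ with $V_n\subset B_{nm}+m^{-1}U_n$. Let $M_k\ge1$ bound $p_k$ on all $B_{nm}$ with $n,m\le k$. Then $B=\{x:p_k(x)\le M_k\text{ for all }k\}$ absorbs every $B_{nm}$. Put
$$d(x,x')=\sum_{k\ge1}2^{-k}\min\{1,\,p_k(x-x')/M_k\}.$$
We have $d\le1$, and $d(tb,0)\le t$ for $b\in B$ and $t\ge0$.

Let $(x_0,y_0)=(0,0)$. Choose $n$ with $U_n\subset F^{-1}(B_Y)$. By convexity, $aU_n\subset F^{-1}(aB_Y)$ for $0<a\le1$. Choose $\rho\in(0,1]$ with $\rho B_Y\subset F(V_n)$, put $\varepsilon=\rho/10$, and take $\kappa>0$ with $V_n\subset\kappa\rho B+\varepsilon U_n$.

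Suppose that $(x,y')\in\operatorname{Gr}F$, $p_n(x)\le\varepsilon$, $\|y'\|\le\varepsilon$ and $0<\|z\|\le\rho/2$. Put $v=\rho z/\|z\|$. The graph contains a point $(b+e,v)$ with $b\in\kappa\rho B$ and $p_n(e)\le\varepsilon$. It also contains a point $(2x-e,w)$ with $\|w\|\le3\varepsilon$. Move from $(x,y')$ the fraction $t=2\|z\|/\rho$ of the way to the midpoint of these two points. We obtain
$$\big(x+tb/2,\ y'+z+t(w/2-y')\big)\in\operatorname{Gr}F,\tag{1.9.1}$$
where $tb/2\in\kappa\|z\|B$ and $\|t(w/2-y')\|\le\|z\|/2$.

Put $s_0=\min\{\varepsilon/2,\ \varepsilon/(4\kappa M_n)\}$. Let $p_n(x)\le\varepsilon/2$, $\|y\|\le\varepsilon/2$, $y'\in F(x)$ and $s=\|y-y'\|$. If $s\le s_0$, start from $(x,y')$ and apply (1.9.1) repeatedly, with $z$ the current residual. This gives points $(x^j,y^j)$ of the graph with
$$\|y-y^j\|\le2^{-j}s,\qquad x^{j+1}-x^j\in\kappa2^{-j}sB\qquad(j\ge0).$$
The choice of $s_0$ keeps $p_n(x^j)\le\varepsilon$ and $\|y^j\|\le\varepsilon$. The sequence $(x^j)$ converges to a point of $F^{-1}(y)\cap(x+2\kappa sB)$, so $d(x,F^{-1}(y))\le2\kappa s$. If $s>s_0$, then $d(x,F^{-1}(y))\le1\le s/s_0$, because $F^{-1}(y)\neq\emptyset$. ∎

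A Fréchet space is *hilbertisable* if the $p_k$ can be taken to come from semi-inner products. For any Fréchet space $X$, let $\ell_2(X)$ be the Fréchet space of sequences $(x_j)$ in $X$ for which all the seminorms $(\sum_jp_k(x_j)^2)^{1/2}$ are finite. An operator is *compact* if it maps some neighbourhood of 0 into a compact set. The following lemma is akin to the classical example of a Montel space with quotient $\ell_1$ [10, §31.5].

**Lemma 1.10.** *Let $X$ be a Fréchet space which is not quasinormable. Let $Z=\ell_2(X)$, or let $X$ be hilbertisable and $Z=X$. Then there are a continuous open linear surjection $A:Z\to\ell_2$, compact operators $A_n:Z\to\ell_2$ and a continuous seminorm $p$ on $Z$ such that $\|Ax-A_nx\|\le2^{-n}p(x)$.*

Proof: A Fréchet space is quasinormable if and only if, for every neighbourhood $U$ of 0, there is a neighbourhood $V$ such that for every neighbourhood $W$ and every $\varepsilon>0$ we have $V\subset MW+\varepsilon U$ for some $M>0$ [12, §26]. So we can choose the $p_k$, Hilbertian in the second case, and numbers $\varepsilon_k>0$ such that
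$$U_k\not\subset MU_{k+1}+\varepsilon_kU_1\qquad\text{for all }M>0 .$$
Write $|\varphi|_k=\sup_{U_k}|\varphi|$. The Hahn–Banach theorem gives functionals $\varphi_{kj}$ with
$$|\varphi_{kj}|_1\le1,\qquad|\varphi_{kj}|_k\ge\varepsilon_k,\qquad|\varphi_{kj}|_{k+1}\le2^{-j}.$$

We use the same notation for the seminorms, balls and dual norms of $Z$. We claim that there are operators $\Phi_k:Z\to\ell_2$ such that
$$\|\Phi_kx\|\le2p_1(x),\qquad|\Phi_k^*y|_k\ge\tfrac12\varepsilon_k\|y\|,\qquad\Phi_k(U_{k+1})\subset\{y:|y_j|\le2^{-j}\text{ for all }j\}.$$
For $Z=\ell_2(X)$, take $\Phi_kx=(\varphi_{kj}(x_j))_j$. In the hilbertisable case, $(\varphi_{kj})_j$ is bounded in the Hilbert duals of $(X,p_1)$ and $(X,p_k)$, and tends to 0 pointwise on $X$. So it is weakly null in both. Pass to a subsequence for which the absolute values of the off-diagonal entries of both Gram matrices have sum less than $\varepsilon_k^2/2$. Then $\Phi_kx=(\varphi_{kj}(x))_j$ has the required properties.

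Choose $a_k>0$ with $2\sum_{l>k}a_l\le\min\{2^{-k},a_k\varepsilon_k/4\}$, and put
$$A=\sum_ka_k\Phi_k,\qquad A_n=\sum_{k\le n}a_k\Phi_k,\qquad p=p_1 .$$
The set $A_n(U_{n+1})$ is relatively compact, and the stated estimate holds. Moreover,
$$|A^*y|_k\ge\tfrac14a_k\varepsilon_k\|y\|-|A_{k-1}^*y|_k .\tag{1.10.1}$$
As $A_0=0$, the case $k=1$ shows that $A^*$ is injective.

Suppose that $|A^*y^j|_k\to0$ for some unit vectors $y^j$. Every weak cluster point of $(y^j)$ lies in $\ker A^*$, so $y^j\to0$ weakly. Compactness gives $|A_{k-1}^*y^j|_k\to0$, contrary to (1.10.1). Thus $A^*$ is bounded below for each $|\cdot|_k$. By separation, the closure of each $A(U_k)$ is a neighbourhood of 0. Since $Z$ is complete, $A$ is open and onto. ∎

**Theorem 1.11.** *Let $Z$ be as in Lemma 1.10. There are a continuous linear $T:Z\to\ell_2$ and a bounded closed convex set $D\subset\ell_2$ such that $F(x)=Tx+D$ is open at $(0,0)$, but is not δ-regular around $(0,0)$ for any gauge δ and any compatible invariant metric on $Z$.*

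Proof: Split $\ell_2$ into an orthogonal sum of infinite-dimensional subspaces $Y_n$, $n\ge1$, with projections $P_n$. Put
$$T=A+\sum_nP_n(A_n-A),\qquad D=\{y:\ \|P_ny\|\le2^{-n}\text{ for all }n\}.$$
If $p(x)\le1$, then $Ax\in F(x)$. So $F$ is open at $(0,0)$.

Fix $n$. The operator $P_nT=P_nA_n$ maps some neighbourhood $V$ of 0 into a compact set. For an orthonormal sequence $(e_j)$ in $Y_n$ we therefore have
$$\gamma_j:=1/j+\sup_{x\in V}|\langle Tx,e_j\rangle|\to0 .$$
Let $y^j=(2^{-n}+\gamma_j)e_j$. Then $d(y^j,F(0))\le\gamma_j\to0$. Taking scalar products with $e_j$ shows that $y^j\notin F(V)$, so $d(0,F^{-1}(y^j))$ stays away from 0. Since $\|y^j\|\to2^{-n}$ and $n$ is arbitrary, the regularity inequality fails in every neighbourhood of $(0,0)$. ∎

**Example.** Theorem 1.11 applies to the hilbertisable space $C^\infty(\mathbb R)\cap L^2(\mathbb R)$. Let $U$ be the unit ball of the $L^2$ norm in this space. For suitable $m$ and $\eta>0$, a given neighbourhood $V$ of 0 contains all elements of $\eta U$ supported in $[m,m+1]$. A bounded set $B$ restricts to a relatively compact subset of $L^2[m,m+1]$. Hence $V\not\subset B+(\eta/2)U$, and the space is not quasinormable.

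Say that a Fréchet space has property (R) if every multifunction as in Theorem 1.9 is δ-regular around $(x_0,y_0)$ for some gauge and some compatible invariant metric, both allowed to depend on the multifunction and the point.

**Corollary 1.12.** *A hilbertisable Fréchet space has (R) if and only if it is quasinormable. An arbitrary Fréchet space $X$ is quasinormable if and only if $\ell_2(X)$ has (R).*

Proof: By Theorems 1.9 and 1.11, we need only check that $\ell_2(X)$ is quasinormable when $X$ is. If $m\ge n$ and $U_m\subset B+\varepsilon U_n$, each coordinate can be written as $x_j=p_m(x_j)b_j+e_j$ with $b_j\in B$ and $p_n(e_j)\le\varepsilon p_m(x_j)$. The sequences $(\lambda_jb_j)$ with $b_j\in B$ and $\sum\lambda_j^2\le1$ form a bounded subset of $\ell_2(X)$, which gives the required inclusion. ∎
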